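\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Uh}{\widehat{U}_n}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumptions}

\begin{document}

\title[Limit theory for set structured ERMs]{Limit distributions and exact risks of set structured global empirical risk minimizers in general dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

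\begin{abstract}
Global empirical risk minimizers (ERMs) over classes of sets can attain minimax rates even when the entropy integral diverges. In this regime the empirical process has no weak limit, and the usual route from rates to distributions is closed. We give a limit theory for the global ERM over all upper sets of a convex cone, in image estimation, edge estimation and binary classification. Monotone sets and Lipschitz boundary fragments are the two main examples.

In every dimension $d\geq 2$ and at every noise level, the estimated boundary has a non-degenerate limit distribution at the rate $n^{-1/d}$. In the two main examples, the profile likelihood ratio at a boundary point is asymptotically pivotal, and $n^{1/d}$ times the loss converges to a constant multiple of an explicit surface integral. Over monotone sets the ERM is also locally minimax up to constants, at every target and every sample size, even against estimators that see noiseless labels. The main step is an almost sure minimax theorem for a compound Poisson process indexed by upper and lower sets.
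\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Let $X_1,\ldots,X_n$ be i.i.d. with law $P$ and density $p$ on $[0,1]^d$, $d\geq 2$, and consider the image model
\begin{align}\label{eq:image}
Y_i=\bm{1}_{U_0}(X_i)+\xi_i,\qquad i=1,\ldots,n,
\end{align}
with independent $\mathcal{N}(0,\sigma^2)$ errors. Two standard classes for the unknown set $U_0$ are
\begin{itemize}
\item[(M)] the sets whose indicator is non-decreasing in each coordinate;
\item[(L)] the boundary fragments $\{x_d\geq g(x_1,\ldots,x_{d-1})\}$ with $g$ $\ell$-Lipschitz.
\end{itemize}
The least squares estimator over the whole class, or global ERM, maximizes
\begin{align*}
S_n(U)\equiv\sum_{i=1}^n (Y_i-1/2)\bm{1}_U(X_i).
\end{align*}
We write $\Uh$ for the smallest maximizer. Both classes have $L_1$ bracketing entropy of order $\epsilon^{-(d-1)}$, so their entropy integrals diverge. Following Birg\'e and Massart \cite{BM93}, global ERMs over classes this large were expected to be suboptimal. Han \cite{Han21} showed that the expectation is wrong for classes of sets. For $d\geq 3$ his results give the minimax rate
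\begin{align}\label{eq:han}
\sup_{U_0}\E P(\Uh\Delta U_0)\lesssim n^{-1/d}.
\end{align}

The bound (\ref{eq:han}) concerns the worst case only. It does not describe the distribution of $\Uh$ or its risk at a given $U_0$, and it gives no means of inference. For small classes these questions are answered by localizing the criterion and applying an argmax theorem. If we magnify our problem by $n^{1/d}$ around a boundary point, the criterion does converge on bounded sets, to a compound Poisson random measure $\bS$. But the limit problem is to optimize an infinite surface, the total gain is infinite, and no argmax theorem applies. The optimal surface near the origin might depend on observations arbitrarily far away. This does happen for the ground state of the random field Ising model in three dimensions \cite{Imb85}, which solves a minimum cut problem of the same kind. For the related isotonic least squares estimator, Han and Zhang \cite{HZ20} considered a limit theory hard to expect, because upper and lower sets are too numerous.

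We show that the limit theory exists, for all $d\geq2$ and all $\sigma>0$. The object to study is the profile
\begin{align*}
T_n(x)\equiv\max_{U\ni x}S_n(U)-\max_{U\not\ni x}S_n(U).
\end{align*}
It is $\sigma^2$ times the log likelihood ratio for $x\in U_0$ against $x\notin U_0$, and $\Uh=\{T_n>0\}$. Our main result (Theorems \ref{thm:minimax} and \ref{thm:conv}) is that at a regular boundary point $x_0$,
\begin{align}\label{eq:intro_limit}
T_n\big(x_0+(np(x_0))^{-1/d}u\big)\rightsquigarrow \sup_{V\ni u}\inf_{D\ni u}\bS(V\cap D)=\inf_{D\ni u}\sup_{V\ni u}\bS(V\cap D),
\end{align}
where $V$ runs over upper sets bounded below and $D$ over lower sets bounded above. The two expressions on the right describe the two extreme ways in which distant data could act on the point $u$, and the main work is to prove that they agree. Together with a pointwise exponential bound for $T_n$, this gives the following.

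\begin{enumerate}
\item \emph{Limit distribution and inference} (Theorem \ref{thm:dist}). The error of the estimated boundary, multiplied by $n^{1/d}$, has a non-degenerate limit. The limit law of $T_n(x_0)$ depends neither on $U_0$ nor on $p$, which yields confidence intervals for the boundary without smoothing parameters.
\item \emph{Exact risk} (Theorem \ref{thm:risk}). For every monotone set $U_0$, with inner unit normal $a$,
\begin{align*}
n^{1/d}P(\Uh\Delta U_0)\to \kappa\int_{\partial U_0\cap(0,1)^d}p^{1-1/d}\,(a_1\cdots a_d)^{1/d}\dd\mathcal{H}^{d-1}
\end{align*}
in $L_2$, where $\kappa\in(0,\infty)$ depends only on $d$ and $\sigma$. A similar formula holds for every Lipschitz fragment.
\item \emph{Optimality at every target} (Theorem \ref{thm:instance}). For every monotone $U_0$ and every $n$, the ERM attains up to constants the local minimax risk of the \emph{noiseless} problem. For example, its risk is $\mathcal{O}(n^{-1/k})$ if $U_0$ depends on $k\geq2$ coordinates, and $\mathcal{O}(n^{-1}\log^{d-1}n)$ if $U_0$ is a finite union of rectangles.
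\end{enumerate}
The same results hold for edge estimation and for classification with bounded noise.

The equality in (\ref{eq:intro_limit}) comes from moving the true boundary. If we push it through a large region one observation at a time, each step changes the optimal value by an increasing function $\psi$ of the profile at that observation. The total change is known from the law of large numbers, whatever the distant data do. Hence the two extreme profiles, one of which dominates the other, give $\psi$ the same mean. A local modification of the Poisson process then shows that they coincide.

\subsection{Related works}

Minimax theory for these models is developed in \cite{KT93,MT95,MT99}. Rate optimality of global ERMs beyond the Donsker regime is due to \cite{HWCS19,KDR19,Han21}. We know of no earlier limit distribution for a global ERM over a non-Donsker class of sets with noisy labels. For $d=1$, (\ref{eq:image}) is a change point model and the compound Poisson limit is classical \cite{Kos08}. Without noise, the smallest monotone ERM is the free disposal hull \cite{KST95}, which has a Weibull limit \cite{PSW00}. The integrand $(a_1\cdots a_d)^{1/d}$ is familiar from the noiseless theory of maximal points \cite{Yuk15}.

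In multiple isotonic regression, limit laws and pivotal intervals are known for block estimators, which replace upper and lower sets by rectangles \cite{HZ20,DHZ21}. The pivotal likelihood ratio for univariate monotone functions is due to \cite{BW01}. Brunel \cite{Bru18} asked whether the global ERM over convex sets adapts to simple targets. Theorem \ref{thm:instance} answers the monotone counterpart, in terms of a region modelled on the wet part of B\'ar\'any and Larman \cite{BL88}.

Two ideas are borrowed from disordered systems. Comparison with extreme boundary conditions is standard there, cf. \cite{AW90}. So is the use of the invariance of the disorder under shifts of an interface, cf. \cite{DEHP24}. In our setting the signal is carried by the same random points as the noise, and the shift is made one point at a time.

\subsection{Organization}
Section \ref{sec:ep} states the results on the profile. Section \ref{sec:erm} applies them to global ERMs. The proofs are in Sections \ref{sec:proof_ep} and \ref{sec:proof_erm}, and the Appendix records two standard tools.

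\subsection{Notation}
We write $\abs{A}$ for Lebesgue measure, $\mathcal{H}^{d-1}$ for surface measure, $t_+=t\vee0$, and $S|_A$ for the restriction of a measure $S$ to $A$. For processes, $\rightsquigarrow$ denotes convergence of finite dimensional distributions. Positive constants $c,C$ may change from line to line, and $A\lesssim B$ means $A\leq CB$. Throughout, $d\geq 2$.

\section{Empirical processes indexed by upper sets}\label{sec:ep}

\subsection{Setup and assumptions}

Let $\Gamma\subset\R^d$ be a closed convex cone that has non-empty interior and contains no line. Fix $\gamma\in\inte\Gamma$, and let $\Gamma^*\equiv\{a:\ip{a}{y}\geq0\text{ for all }y\in\Gamma\}$. Write $x\leq y$ if $y-x\in\Gamma$, and $[z,w]\equiv\{x:z\leq x\leq w\}$. A set $U\subset\R^d$ is \emph{upper} if $U+\Gamma\subset U$, and \emph{lower} if its complement is upper. The classes (M) and (L) correspond to
\begin{align*}
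\Gamma=[0,\infty)^d\qquad\text{and}\qquad\Gamma=\{(x',x_d):x_d\geq\ell\lVert x'\rVert_2\}.
\end{align*}

Let $\Omega$ be a convex body and let $U_0$ be the intersection of an upper set with $\Omega$. We observe i.i.d. pairs $(X_i,s_i)$, where $X_i$ has law $P$ with density $p$ on $\Omega$ and $s_i$ is a real \emph{score}. Put $S_n\equiv\sum_{i=1}^ns_i\delta_{X_i}$. A \emph{global ERM} is an upper set maximizing $S_n(U)$. It can be computed by one minimum cut \cite{Pic76}.

For a finitely supported signed measure $S$, define
\begin{align*}
T(x;S)\equiv\max_{U\ni x}S(U)-\max_{U\not\ni x}S(U),\qquad T_n(x)\equiv T(x;S_n),
\end{align*}
with maxima over upper sets. The profile $T$ is non-decreasing in $x$. Maximizers of $S$ are closed under unions and intersections, so the smallest ERM is $\Uh\equiv\{T_n>0\}$ and the largest is $\{T_n\geq0\}$. The set $\Uh$ is the union of the cones $X_i+\Gamma$ over $X_i\in\Uh$, because that union is also a maximizer.

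\begin{assumption}\leavevmode
\begin{enumerate}
\item[(A)] For some $L\geq1$, we have $L^{-1}\leq p\leq L$ on $\Omega$ and $\E[e^{\abs{s_1}/L}|X_1]\leq2$. Moreover $\E[s_1|X_1=x]$ is at least $L^{-1}$ on $U_0$ and at most $-L^{-1}$ on $\Omega\setminus U_0$.
\item[(B)] The laws $\nu_-,\nu_+$ on $\R$ have a finite exponential moment of $\abs{s}$ and means $\mu_-<0<\mu_+$. The law $\nu_-$ is stochastically smaller than $\nu_+$, and $\nu_-((0,\infty))>0$, $\nu_+((-\infty,0))>0$.
\item[(C)] The point $x_0\in\inte\Omega$ is \emph{regular} with normal $a\in\inte\Gamma^*$: for every $u$ with $\ip{a}{u}>0$, we have $x_0+\epsilon u\in U_0$ and $x_0-\epsilon u\notin U_0$ for all small $\epsilon>0$. Also $p$ is continuous at $x_0$, and the law of $s_1$ given $X_1=x$ converges in total variation to $\nu_+$ (resp. $\nu_-$) as $x\to x_0$ inside (resp. outside) $U_0$.
\item[(D)] Either $\nu_-$ and $\nu_+$ have no atoms, or the scores are integers.
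\end{enumerate}
\end{assumption}

\subsection{A pointwise bound}

The \emph{depth} of $x\in\Omega$ is the volume of the largest order interval that lies on its side of the boundary and extends from $x$ towards the boundary:
\begin{align*}
b(x)\equiv\begin{cases}\sup_{z\in U_0}\abs{[z,x]\cap\Omega},&x\in U_0,\\ \sup_{w\in\Omega\setminus U_0}\abs{[x,w]\cap\Omega},&x\in\Omega\setminus U_0.\end{cases}
\end{align*}

\begin{theorem}\label{thm:pointwise}
Under (A) there are constants $c,C>0$, depending only on $d$ and $L$, such that for all $n\geq1$ and $x\in U_0$,
\begin{align*}
\Prob\big(T_n(x)\leq cn\,b(x)\big)\leq Ce^{-cn\,b(x)}.
\end{align*}
For $x\in\Omega\setminus U_0$ the same bound holds for $-T_n(x)$. In particular, the probability that some global ERM misclassifies $x$ is at most $Ce^{-cn\,b(x)}$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_pointwise}.
\end{proof}

\subsection{The limit process}

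Fix $a\in\inte\Gamma^*$. Take a Poisson process $(x_i)$ of unit intensity on $\R^d$. Give its points independent marks $s_i$, with law $\nu_+$ if $\ip{a}{x_i}>0$ and $\nu_-$ otherwise, and let $\bS_a\equiv\sum_is_i\delta_{x_i}$. Define
\begin{align}\label{eq:defT}
\bT_a(u)\equiv\sup_{V}\inf_{D}\bS_a(V\cap D),\qquad \bH_a\equiv\inf\big\{t\in\R:\bT_a\big(t\gamma/\ip{a}{\gamma}\big)>0\big\}.
\end{align}
Here $V$ runs over the upper sets with $u\in V\subset z+\Gamma$ for some $z$, and $D$ over the lower sets with $u\in D\subset w-\Gamma$ for some $w$. Thus $V\cap D$ is always bounded. The process $\bT_a$ is non-decreasing, and its law is invariant under translations orthogonal to $a$. Hence
\begin{align}\label{eq:HT}
\Prob(\bH_a<\ip{a}{u})\leq\Prob(\bT_a(u)>0)\leq\Prob(\bH_a\leq\ip{a}{u}),\qquad u\in\R^d.
\end{align}

\begin{theorem}\label{thm:minimax}
Suppose (B) holds.
\begin{enumerate}
\item For every $u\in\R^d$, almost surely $\bT_a(u)$ is finite and
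\begin{align*}
\bT_a(u)=\inf_D\sup_V\bS_a(V\cap D)=\lim_{R\wedge R'\to\infty}T\big(u;\bS_a|_{[-R\gamma,R'\gamma]}\big).
\end{align*}
\item The support of $\bH_a$ is unbounded in both directions, and $\Prob(\abs{\bH_a}>t)\leq Ce^{-ct^d}$ for $t>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conv}
Under (A)--(C),
\begin{align*}
\big(T_n(x_0+(np(x_0))^{-1/d}u)\big)_{u\in\R^d}\rightsquigarrow\big(\bT_a(u)\big)_{u\in\R^d}.
\end{align*}
If (D) also holds, the signs, with values in $\{-1,0,1\}$, converge jointly with the values. At finitely many distinct regular points the convergence is joint, and the limits are independent.
\end{theorem}
\begin{proof}[Proofs]
See Sections \ref{sec:proof_minimax} and \ref{sec:proof_conv}.
\end{proof}

\begin{remark}
The last expression in Theorem \ref{thm:minimax}-(1) shows that the limit laws can be simulated by minimum cuts. Our proof gives no rate for this approximation. It uses that upper sets are closed under both unions and intersections, so it does not cover the class of convex sets.
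\end{remark}

\section{Limit theory for global ERMs}\label{sec:erm}

\subsection{Image estimation, edge estimation and classification}

The three set estimation problems of \cite{Han21} fit into Section \ref{sec:ep} as follows. In each we take $p$ continuous and positive on $\Omega$.
\begin{enumerate}
\item In the image model (\ref{eq:image}), least squares corresponds to $s_i=Y_i-1/2$ and $\nu_\pm=\mathcal{N}(\pm1/2,\sigma^2)$.
\item In the edge model, $Y_i$ is the sign $2\bm{1}_{U_0}(X_i)-1$, flipped with a fixed probability in $(0,1/2)$. Least squares corresponds to $s_i=Y_i$.
\item In classification, $Y_i\in\{0,1\}$, the function $\eta(x)=\Prob(Y_1=1|X_1=x)$ is bounded away from $1/2$, and $U_0=\{\eta>1/2\}$. Minimizing the training error corresponds to $s_i=2Y_i-1$.
\end{enumerate}
Assumptions (A) and (D) hold in all three. Assumption (B) and the condition on the scores in (C) hold in the first two. They hold in the third if $\eta$ has a limit in $(0,1)$ at $x_0$ from each side.

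\subsection{Limit distribution and confidence intervals}

For the cones of (M) and (L), set respectively
\begin{align*}
\varphi(a)&\equiv(a_1\cdots a_d)^{1/d}, & a_*&\equiv(1,\ldots,1);\\
\varphi(a)&\equiv\big(a_d^2-\lVert a'\rVert_2^2/\ell^2\big)^{1/2}, & a_*&\equiv(0,\ldots,0,1).
\end{align*}
Write $\bT\equiv\bT_{a_*}$ and $\bH\equiv\bH_{a_*}$. Their laws depend only on the class and on $\nu_\pm$.

\begin{theorem}\label{thm:dist}
Suppose (A)--(D) hold. Let $\theta\in\Gamma\setminus\{0\}$, and let $\widehat{t}_n\equiv\inf\{t:x_0+t\theta\in\Uh\}$ be the error of the estimated boundary in the direction $\theta$.
\begin{enumerate}
\item We have $(np(x_0))^{1/d}\ip{a}{\theta}\,\widehat{t}_n\rightsquigarrow\bH_a$.
\item For (M) and (L), $\bH_a$ has the law of $\varphi(a)\bH$, and $T_n(x_0)\rightsquigarrow\bT(0)$.
\item For (M) and (L), let $q_1<q_2$ be continuity points of the law of $\bT(0)$. The points of the line $x_0+\R\theta$ at which $q_1\leq T_n\leq q_2$ form an interval of length $\mathcal{O}_{\mathbf{P}}(n^{-1/d})$. It contains $x_0$ with probability tending to $\Prob(q_1\leq\bT(0)\leq q_2)$.
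\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_dist}.
\end{proof}

Thus, given the noise law, one obtains a confidence interval for the point where the boundary crosses a prescribed line. Neither the slope of the boundary nor the design density has to be estimated.

\begin{remark}[Isotonic regression at a jump]
In (\ref{eq:image}), let $\widehat{f}_n$ be the least squares estimator over all coordinate-wise non-decreasing real functions, extended by $\widehat{f}_n(x)=\max\{\widehat{f}_n(X_i):X_i\leq x\}$. By its max-min formula \cite{RWD88} and Lemma \ref{lem:det} below, $\{\widehat{f}_n>t\}$ is the smallest ERM for the scores $Y_i-t$. For each $t\in(0,1)$, Theorem \ref{thm:conv} therefore gives the limit of $\Prob\big(\widehat{f}_n(x_0+(np(x_0))^{-1/d}u)>t\big)$.
\end{remark}

\subsection{Exact risk}

Let $\Omega=[0,1]^d$ and $\Sigma\equiv\partial U_0\cap(0,1)^d$. This is part of a Lipschitz graph, so it has an inner unit normal $a\in\Gamma^*$ almost everywhere. Where $a\in\inte\Gamma^*$, the geometric condition in (C) holds.

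\begin{theorem}\label{thm:risk}
Let $U_0$ be any set in (M), or any fragment in (L) whose edge $g$ takes values in $(0,1)$. Suppose (A), (B) and (D) hold, and that (C) holds with the same $\nu_\pm$ at almost every point of $\Sigma$ where $a\in\inte\Gamma^*$. Then $0<\E\abs{\bH}<\infty$, and
\begin{align*}
n^{1/d}P(\Uh\Delta U_0)\to\E\abs{\bH}\int_\Sigma p^{1-1/d}\varphi(a)\dd\mathcal{H}^{d-1}\qquad\text{in }L_2.
\end{align*}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_risk}.
\end{proof}

For (L) with uniform design, the integral is $\int(1-\lVert\nabla g\rVert_2^2/\ell^2)^{1/2}\dd x'$. No smoothness of $U_0$ is required in either case.

\subsection{Optimality at every monotone set}

The limit in Theorem \ref{thm:risk} vanishes for many simple sets. For the class (M) we can give a non-asymptotic result that covers these as well. Let $\Omega=[0,1]^d$ and
\begin{align*}
W(t)\equiv\{x\in\Omega:b(x)\leq t\},\qquad\mathscr{N}_n(U_0)\equiv\{U\text{ in (M)}:U\Delta U_0\subset W(1/n)\},
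\end{align*}
where the depth $b$ is computed for $U_0$.

\begin{theorem}\label{thm:instance}
Let $L^{-1}\leq p\leq L$. The following hold for every monotone $U_0$ and every $n\geq1$, with constants depending only on $d$ and $L$.
\begin{enumerate}
\item If (A) holds with true set $U\in\mathscr{N}_n(U_0)$, then every global ERM $\widetilde{U}_n$ satisfies $\E P(\widetilde{U}_n\Delta U)\lesssim\abs{W(1/n)}$.
\item Every estimator $\widetilde{U}_n$, possibly randomized, based on the noiseless data $(X_i,\bm{1}_U(X_i))_{i\leq n}$ satisfies
\begin{align*}
\sup_{U\in\mathscr{N}_n(U_0)}\E_UP(\widetilde{U}_n\Delta U)\gtrsim\abs{W(1/n)}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_instance}.
\end{proof}

Image and edge data can be simulated from noiseless labels, so (2) applies to those models too.

\begin{remark}
We record three bounds on $\abs{W(t)}$.
\begin{enumerate}
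\item Using cubes in the definition of $b$, we see that $W(t)$ meets each line parallel to $(1,\ldots,1)$ in length $\lesssim t^{1/d}$. So $\abs{W(t)}\lesssim t^{1/d}$, which recovers (\ref{eq:han}), now including $d=2$.
\item Suppose $U_0$ depends only on $x_1,\ldots,x_k$, with $k\geq2$. Then $b(x)$ is at least the $k$-dimensional depth times $\prod_{j>k}(x_j\wedge(1-x_j))$. Integrating the bound in (1) over the other coordinates gives $\abs{W(t)}\lesssim t^{1/k}$.
\item Suppose $\bm{1}_{U_0}$ is constant on each of $N$ rectangles that partition $\Omega$. Since $\abs{\{x\in\Omega:x_1\cdots x_d\leq1/n\}}\lesssim n^{-1}\log^{d-1}(en)$, we get $\abs{W(1/n)}\lesssim Nn^{-1}\log^{d-1}(en)$.
\end{enumerate}
In contrast, the isotonic least squares estimator has risk of order $n^{-2/d}$, up to logarithmic factors, even at a constant function \cite{HWCS19}.
\end{remark}

\section{Proofs for Section \ref{sec:ep}}\label{sec:proof_ep}

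\subsection{Deterministic properties of the profile}

For finitely supported $S$, let $M(S)$, $M_1(x;S)$ and $M_0(x;S)$ be the maxima of $S(U)$ over all upper sets, those containing $x$, and those missing $x$. Then $T=M_1-M_0$, and for $s\in\R$,
\begin{align}\label{eq:addone}
M(S+s\delta_x)=M_0(x;S)+(T(x;S)+s)_+,\qquad T(x;S+s\delta_x)=T(x;S)+s.
\end{align}
The map $(x,s)\mapsto(-x,-s)$, with $U\mapsto-U^c$, changes $T(x)$ into $-T(-x)$ and preserves the form of all our assumptions. We call it \emph{reflection}.

Part (1) of the next lemma is the version for sums of the max-min formula of isotonic regression \cite{RWD88}.

\begin{lemma}\label{lem:det}
\leavevmode
\begin{enumerate}
\item $T(x;S)=\max_V\min_DS(V\cap D)=\min_D\max_VS(V\cap D)$, where $V$ and $D$ run over the upper and lower sets containing $x$.
\item Let $x\in[z,w]$ and $K>0$, and suppose $(z+\Gamma)\setminus[z,w]\subset \mathcal{Y}+\Gamma$. If $T(y;S)\geq K$ for all $y\in \mathcal{Y}$, then $T(x;S)\geq T(x;S|_{[z,w]})\wedge K$.
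\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_*$ attain $M_1(x;S)$, let $U_*$ attain $M_0(x;S)$, and put $D_*=U_*^c$. For all $V,D$ as in (1),
\begin{align*}
S(V\cap D_*)=S(V\cup U_*)-S(U_*)\leq T(x;S)\leq S(V_*)-S(V_*\setminus D)=S(V_*\cap D).
\end{align*}
This proves (1). If $U_*$ misses some $y\in \mathcal{Y}$, then $M_0(x;S)\leq M_0(y;S)$. By (\ref{eq:addone}) with $s=0$, we get $T(x;S)_+\geq T(y;S)_+\geq K$. Otherwise $D_*\cap(z+\Gamma)\subset[z,w]$, and
\begin{align*}
T(x;S)\geq\max_VS\big(V\cap(z+\Gamma)\cap D_*\big)=\max_VS|_{[z,w]}(V\cap D_*)\geq T(x;S|_{[z,w]}).
\end{align*}
This proves (2).
\end{proof}

Now let $S$ have locally finite support. For $z\leq x\leq w$, part (1) gives
\begin{align*}
T(x;S|_{[z,w]})=\max_{x\in V\subset z+\Gamma}\ \min_{x\in D\subset w-\Gamma}S(V\cap D).
\end{align*}
This increases as $z$ decreases, and decreases as $w$ increases. Define
\begin{align}\label{eq:Tpm}
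T^-(x;S)\equiv\sup_z\inf_wT(x;S|_{[z,w]})\ \leq\ T^+(x;S)\equiv\inf_w\sup_zT(x;S|_{[z,w]}).
\end{align}
Both are iterated monotone limits, which may be taken along multiples of $\gamma$, and both are non-decreasing in $x$. Every limit point of $T(x;S|_{[-R\gamma,R'\gamma]})$ as $R\wedge R'\to\infty$ lies between them.

For fixed $z$, the traces of the sets $V$ on the support of $S$ form a compact set in the product topology. The inner minimum is a continuous function of the trace and decreases in $w$. So $\inf_w$ commutes with $\max_V$, and $T^-=\sup_V\inf_D$ in the sense of (\ref{eq:defT}). Likewise $T^+=\inf_D\sup_V$. In particular $\bT_a=T^-(\cdot\,;\bS_a)$.

\subsection{Proof of Theorem \ref{thm:pointwise}}\label{sec:proof_pointwise}

By reflection it suffices to treat $x\in U_0$. Take $z\in U_0$ with $m\equiv n\abs{[z,x]\cap\Omega}>0$, so that $x-z\in\inte\Gamma$. We show that
\begin{align}\label{eq:pointwise}
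\Prob(T_n(x)\leq cm)\leq Ce^{-cm}.
\end{align}
Translate and dilate so that $z=0$ and $B\equiv[0,x]\cap\Omega$ has volume one. On $\Omega'\equiv\Omega\cap\inte\Gamma$ the design then has intensity between $m/L$ and $mL$. The scores there have conditional mean at least $1/L$, and conditional absolute mean at most $L$.

For $y\in\inte\Gamma$ let
\begin{align*}
\lambda(y)\equiv\max\{t\leq1:tx\leq y\},\qquad\Lambda(y)\equiv\min\{t:y\leq tx\}.
\end{align*}
Put $q=3d^2$, and let $f=\lambda^q$ on $\inte\Gamma$ and $f=0$ elsewhere. The sets $\{f>t\}$, $0\leq t<1$, are upper and contain $x$. Averaging over them in Lemma \ref{lem:det}-(1) gives
\begin{align}\label{eq:weight}
T_n(x)\geq\min_{D\ni x}\sum_{i}s_if(X_i)\bm{1}_D(X_i).
\end{align}
The weight $f$ serves to suppress the thin regions near $\partial\Gamma$, where a lower set can fit the noise.

\smallskip\noindent\textbf{(Step 1: a partition).}
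We use Thompson's metric \cite{Tho63} on $\inte\Gamma$,
\begin{align*}
\rho(y,y')\equiv\min\{r\geq0:e^{-r}y\leq y'\leq e^ry\}.
\end{align*}
Its ball of radius $r$ about $y$ is a translate of $(e^r-e^{-r})[0,y]$. For $\epsilon\in(0,1)$ to be chosen, take a maximal family $(y_k)$ in $\Omega'$ with mutual distances greater than $\epsilon$. Let $(Q_k)$ be its Voronoi partition of $\Omega'$. Each $Q_k$ has diameter at most $2\epsilon$ and contains the points of $\Omega'$ within $\epsilon/2$ of $y_k$. Write $\rho_k=\rho(x,y_k)$, $\lambda_k=\lambda(y_k)$, $\Lambda_k=\Lambda(y_k)$ and $f_k=\sup_{Q_k}f$. Note that $f\geq e^{-2q\epsilon}f_k$ on $Q_k$.

The $\epsilon/2$-balls about the $y_k$ with $\rho_k\leq r$ are disjoint, lie in $e^{r+1}[0,x]$, and have volume at least $\epsilon^de^{-dr}\abs{[0,x]}$. Hence
\begin{align}\label{eq:count}
\#\{k:\rho_k\leq r\}\leq C_\epsilon e^{2dr}.
\end{align}

The convex set $\Omega\cap[0,y_k]$ contains $\lambda_kB$ and $y_k$. It therefore contains $(\lambda_kB+ty_k)/2$ for $0\leq t\leq1$. Two such translates are disjoint when $\abs{t-t'}>\lambda_k/\Lambda_k$, so $\abs{\Omega\cap[0,y_k]}\geq2^{-d-1}\lambda_k^{d-1}\Lambda_k$. The cell $Q_k$ contains $e^{-\epsilon/2}y_k+(1-e^{-\epsilon/2})(\Omega\cap[0,y_k])$. Thus $\abs{Q_k}\geq c_\epsilon\lambda_k^{d-1}\Lambda_k$.

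Since $e^{\rho_k}=\Lambda_k\vee\lambda_k^{-1}$, every cell with $\abs{Q_k}<1+\rho_k$ has $\lambda_k\leq C_\epsilon e^{-\rho_k/d}$, and so $f_k\leq C_\epsilon e^{-3d\rho_k}$. By (\ref{eq:count}),
\begin{align}\label{eq:smallcells}
\sum_{k:\abs{Q_k}<1+\rho_k}f_k(1+\rho_k)\leq C_\epsilon.
\end{align}

\smallskip\noindent\textbf{(Step 2: brackets).}
Write $F(A)=\int_Af$. For a lower set $D\ni x$, let $D^-$ be the union of the cells contained in $D$, and $D^+$ the union of the cells meeting $D$. If $y\in D^+$, then $e^{-2\epsilon}y\in D$. The point $e^{-4\epsilon}y$ lies in $\Omega'$, and its cell lies below $e^{-2\epsilon}y$. Thus $e^{-4\epsilon}D^+\subset D^-$. Also $D^+\supset(x+B)/2$, on which $f\geq2^{-q}$. As $f(ty)\geq t^qf(y)$ for $0<t\leq1$, we obtain
\begin{align}\label{eq:brackets}
F(D^-)\geq e^{-4\epsilon(d+q)}F(D^+),\qquad F(D^+)\geq2^{-d-q}.
\end{align}

\smallskip\noindent\textbf{(Step 3: conclusion).}
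Let $\eta\in(0,1)$. Consider the event that, for every $k$, the sums of $s_if(X_i)$ and of $\abs{s_i}f(X_i)$ over $X_i\in Q_k$ are within $\eta mf_k\big(\abs{Q_k}\vee(1+\rho_k)\big)$ of their means. By Lemma \ref{lem:bernstein} it fails with probability at most $4\sum_ke^{-c\eta^2m(1+\rho_k)}$. On this event, by (\ref{eq:smallcells}), the sum in (\ref{eq:weight}) is at least
\begin{align*}
m\Big[L^{-2}F(D^-)-L^2F(D^+\setminus D^-)-\eta\big(e^{2q\epsilon}F(D^+)+C_\epsilon\big)\Big].
\end{align*}
Choose first $\epsilon$ and then $\eta$ small, depending only on $d$ and $L$. By (\ref{eq:brackets}) the display exceeds $cm$ for every $D$. By (\ref{eq:count}) the failure probability is at most $Ce^{-cm}$ for $m\geq m_0(d,L)$. For smaller $m$, (\ref{eq:pointwise}) is trivial once $C$ is large. \qed

\smallskip
The sample entered only through its mean measure and Lemma \ref{lem:bernstein}. So (\ref{eq:pointwise}) also holds for a marked Poisson process with the same mean measure.

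\subsection{Proof of Theorem \ref{thm:minimax}}\label{sec:proof_minimax}

Write $\bS=\bS_a$, $h(x)=\ip{a}{x}$ and $T^\pm(x)=T^\pm(x;\bS)$. For part (1) we must show that $T^-(u)$ and $T^+(u)$ are finite and equal almost surely.

\smallskip\noindent\textbf{(Step 1: localization).}
For $h(y)>0$ put $z=y-h(y)\gamma/(2h(\gamma))$. Apply (\ref{eq:pointwise}) with $\Omega=[z,w]$ and let $w$ increase. This gives
\begin{align}\label{eq:tail}
\Prob\big(T^-(y)\leq ch(y)^d\big)\leq Ce^{-ch(y)^d}.
\end{align}

Since $a\in\inte\Gamma^*$, the sets $\Gamma\cap\{h\leq t\}$ are compact. Choose $\delta>0$ with $\Gamma\cap\{h\leq3\delta\}\subset[0,\gamma]$. By compactness there is a finite set $\mathcal{Y}\subset\{h>2\delta\}$ with $\Gamma\cap\{h=3\delta\}\subset \mathcal{Y}+\Gamma$. Then for all $z$ and $R>0$,
\begin{align}\label{eq:rim}
(z+\Gamma)\setminus[z,z+R\gamma]\subset z+R\mathcal{Y}+\Gamma.
\end{align}
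Let $u\in[z,z+R\gamma]$ and $K>0$. Passing to the limit in Lemma \ref{lem:det}-(2) gives
\begin{align}\label{eq:local}
T^-(u)\geq T(u;\bS|_{[z,z+R\gamma]})\wedge K\qquad\text{if }T^->K\text{ on }z+R\mathcal{Y}.
\end{align}
For fixed $z$, the condition has probability tending to one as $R\to\infty$, by (\ref{eq:tail}). Hence $T^-(u)>-\infty$ almost surely. By reflection, $T^+(u)<\infty$ almost surely.

\smallskip\noindent\textbf{(Step 2: moving the boundary).}
By (B) there is a pair $(s^-,s^+)$ with marginals $\nu_-,\nu_+$ and $s^-\leq s^+$. Define
\begin{align}\label{eq:psi}
\psi(t)\equiv\E\big[(t+s^+)_+-(t+s^-)_+\big]=\E\,\big\lvert(-s^+,-s^-)\cap(-\infty,t)\big\rvert.
\end{align}
This function is non-decreasing, with values in $[0,\mu_+-\mu_-]$. We claim that
\begin{align}\label{eq:ward}
\E\psi(T^-(0))\geq\mu_+\geq\E\psi(T^+(0)).
\end{align}

Take a unit Poisson process $(x_i)$ on $[0,R\gamma]$, marked by independent copies $(s_i^-,s_i^+)$ of the pair. Let $S^t$ give $x_i$ the mass $s_i^+$ if $h(x_i)>t$ and the mass $s_i^-$ otherwise.

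Upper sets are, up to their boundaries, epigraphs of uniformly Lipschitz functions in the direction $\gamma$. So they have finite bracketing numbers on bounded sets. Divide all coordinates by $R$ and apply the Glivenko--Cantelli theorem \cite[Theorem 2.4.1]{vdVW96}, which holds in mean because the marks are integrable. For $t\in\{0,\delta R\}$ this gives $\E\sup_U\abs{S^t(U)-\E S^t(U)}=o(R^d)$. The mean $\E S^t(U)$ is maximized by $U=\{h>t\}$. With $A_R\equiv\Gamma\cap\{h\leq\delta R\}$, we conclude that
\begin{align}\label{eq:lln}
\E M(S^0)-\E M(S^{\delta R})=\mu_+\abs{A_R}+o(R^d).
\end{align}

As $t$ increases from $0$ to $\delta R$, the points of $A_R$ switch their masses one at a time. By (\ref{eq:addone}), the switch at $x_i$ lowers $M$ by $(T_i+s_i^+)_+-(T_i+s_i^-)_+$. Here $T_i$ is the profile at $x_i$ of $S^{h(x_i)}$ with the point $x_i$ removed. Summing over $i$ and using Lemma \ref{lem:mecke},
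\begin{align}\label{eq:russo}
\E M(S^0)-\E M(S^{\delta R})=\int_{A_R}\E\psi\big(T(x;S^{h(x)})\big)\dd x.
\end{align}

By translation, $T(x;S^{h(x)})$ has the law of $T(0;\bS|_{[-x,-x+R\gamma]})$. For $x\in A_R$ we have $h>\delta R$ on $-x+R\mathcal{Y}$. So by (\ref{eq:tail}) and (\ref{eq:local}), for each fixed $K$ the integrand in (\ref{eq:russo}) is at most
\begin{align*}
\E\psi(T^-(0))+\psi(\infty)-\psi(K)+o(1),
\end{align*}
uniformly in $x\in A_R$. Compare with (\ref{eq:lln}), and let $R\to\infty$ and then $K\to\infty$. This proves the first inequality in (\ref{eq:ward}).

In the reflected model, $\mu_+$ becomes $-\mu_-$, the variable $T^-(0)$ becomes $-T^+(0)$, and $\psi(t)$ becomes $\mu_+-\mu_--\psi(-t)$. The first inequality for that model is therefore the second inequality in (\ref{eq:ward}).

Since $T^-\leq T^+$, (\ref{eq:psi}) and (\ref{eq:ward}) show that, for $(s^-,s^+)$ independent of $\bS$,
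\begin{align}\label{eq:disjoint}
\big(T^-(0;\bS),T^+(0;\bS)\big)\cap(-s^+,-s^-)=\emptyset\qquad\text{almost surely.}
\end{align}

\smallskip\noindent\textbf{(Step 3: a deterministic construction).}
Property (\ref{eq:disjoint}) concerns only the origin and only a window of values. We now add points that carry a gap at $u$ to the origin and shift it by a chosen amount.

Fix $r>0$ with $u\in[-r\gamma,r\gamma]$, and fix $B,B'>0$. Consider finitely supported measures as follows:
\begin{itemize}
\item $\eta_1\geq0$ on $[-2r\gamma,-r\gamma]$, with total mass $m_1>B+B'$;
\item $\eta_2\leq0$ on $[r\gamma,2r\gamma]$, with total mass $m_2<-(B+B')$;
\item $\tau$ on $[-r\gamma,r\gamma]$, with total mass $m(\tau)$ and total variation at most $B'$.
\end{itemize}
We claim that if $T^-(-2r\gamma)>-B$ and $T^+(2r\gamma)<B$, then there are numbers $t^\pm$, not depending on $\tau$, such that
\begin{align}\label{eq:gadget}
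\begin{gathered}
T^\pm(0;\bS+\eta_1+\eta_2+\tau)=t^\pm+m(\tau),\qquad\abs{t^\pm-m_1-m_2}\leq B,\\
t^+-t^-\geq T^+(u)-T^-(u).
\end{gathered}
\end{align}

First let $S$ be finitely supported, with $T(-2r\gamma;S)>-B$ and $T(2r\gamma;S)<B$. Then both $M_1(-2r\gamma;S)$ and $M_0(2r\gamma;S)$ exceed $M(S)-B$, and $\abs{T(u;S)}<B$.

An upper set that misses $-r\gamma$ receives nothing from $\eta_1$, while one that contains $-2r\gamma$ receives $m_1$. So every maximizer of $S+\eta_1+\tau$ contains $-r\gamma$. An upper set that contains $r\gamma$ receives $m_2$ from $\eta_2$, while one that misses $2r\gamma$ receives nothing. So every maximizer of $S+\eta_2+\tau$ misses $r\gamma$. Both statements include the case $\tau=0$.

An upper set containing $0$ receives all of $\eta_2$, and one missing $0$ receives none of $\eta_1$. It follows that
\begin{align*}
T(0;S+\eta_1+\eta_2+\tau)=t+m(\tau),\qquad t\equiv M(S+\eta_1)+m_2-M(S+\eta_2).
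\end{align*}
Both $M(S+\eta_1)-m_1$ and $M(S+\eta_2)$ lie in $[M(S)-B,M(S)]$, so $\abs{t-m_1-m_2}\leq B$.

The same description of the maximizers gives $M(S+B\delta_u+\eta_1)=M(S+\eta_1)+B$ and $M(S-B\delta_u+\eta_2)=M(S+\eta_2)$. By (\ref{eq:addone}), $M(S+B\delta_u)=M_1(u;S)+B$ and $M(S-B\delta_u)=M_0(u;S)$. Therefore
\begin{align*}
t-T(u;S)=m_2&+\big[M(S+B\delta_u+\eta_1)-M(S+B\delta_u)\big]\\
&-\big[M(S-B\delta_u+\eta_2)-M(S-B\delta_u)\big].
\end{align*}
In each bracket, add the atoms one at a time. An atom of mass $s$ contributes $(T+s)_+-T_+$, where $T$ is the current profile at its location. This is non-decreasing in $T$ if $s>0$, and non-increasing if $s<0$. Thus
\begin{align*}
t-T(u;S)=m_2+\sum_ig_i\big(T(y_i;S+\zeta_i)\big).
\end{align*}
The sum is finite, and each $g_i$ is continuous and non-decreasing on $[-\infty,\infty]$. The functions $g_i$, the points $y_i$ and the finitely supported measures $\zeta_i$ do not depend on $S$.

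Now take $S=\bS|_{[z,w]}$ and pass to each of the two iterated limits in (\ref{eq:Tpm}). The hypotheses on $S$ hold eventually in both. The inequality in (\ref{eq:Tpm}), applied to each $\bS+\zeta_i$, gives $t^--T^-(u)\leq t^+-T^+(u)$. This proves (\ref{eq:gadget}).

\smallskip\noindent\textbf{(Step 4: random insertion).}
Suppose $\Prob(T^-(u)<T^+(u))>0$. By Step 1 there is $B>0$ for which the event
\begin{align*}
\mathcal{E}\equiv\big\{T^-(u)<T^+(u),\ T^-(-2r\gamma)>-B,\ T^+(2r\gamma)<B\big\}
\end{align*}
has positive probability. By (B), choose $K_0$ with $\nu_-((0,K_0])>0$ and $\nu_+([-K_0,0))>0$.

All new random variables below are independent of $\bS$. Take i.i.d. pairs $(s_i^-,s_i^+)$, $1\leq i\leq k$, and put
\begin{align*}
Z_j\equiv\sum_{i\leq j}s_i^++\sum_{i>j}s_i^-,\qquad\text{so that }Z_0\leq\cdots\leq Z_k.
\end{align*}
Since $\mu_-<0<\mu_+$, we can choose $k$ and then $B'$ such that the event
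\begin{align*}
\mathcal{F}\equiv\Big\{Z_0<-B-K_0,\ Z_k>B+K_0,\ \sum_i(\abs{s_i^-}+\abs{s_i^+})\leq B'\Big\}
\end{align*}
has positive probability.

For $1\leq j\leq k$, let $\tau_j$ place the masses $s_i^+$, $i<j$, at independent uniform points of $[0,r\gamma]$, and the masses $s_i^-$, $i>j$, at independent uniform points of $[-r\gamma,0]$. Then $\tau_j$ is independent of $(s_j^-,s_j^+)$, and
\begin{align*}
m(\tau_j)=Z_j-s_j^+=Z_{j-1}-s_j^-.
\end{align*}
Independently, build $\eta_1$ from uniform points of $[-2r\gamma,-r\gamma]$, with marks drawn from $\nu_-$ conditioned on $(0,K_0]$. Stop as soon as the total exceeds $B+B'$. Build $\eta_2$ in the same way on $[r\gamma,2r\gamma]$, from $\nu_+$ conditioned on $[-K_0,0)$, stopping as soon as the total falls below $-(B+B')$. Then $\abs{m_1+m_2}\leq K_0$.

By Lemma \ref{lem:mecke}, the law of $\bS+\eta_1+\eta_2+\tau_j$ is absolutely continuous with respect to that of $\bS$. So (\ref{eq:disjoint}) holds for this measure and the pair $(s_j^-,s_j^+)$. By (\ref{eq:gadget}), almost surely on $\mathcal{E}\cap\mathcal{F}$,
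\begin{align*}
(t^-,t^+)\cap(-Z_j,-Z_{j-1})=\emptyset,\qquad j=1,\ldots,k.
\end{align*}
But on $\mathcal{E}\cap\mathcal{F}$ the interval $(t^-,t^+)$ is non-empty and lies in $[-B-K_0,B+K_0]$, while the intervals $(-Z_j,-Z_{j-1})$ cover all but finitely many points of that range. Since $\Prob(\mathcal{E}\cap\mathcal{F})>0$, this is a contradiction. Part (1) follows.

The tail bound in part (2) follows from (\ref{eq:tail}) and reflection. For the support, fix any $r>0$ and choose $B$ with $\Prob(T^-(-2r\gamma)>-B)>0$. On this event $T^-(-r\gamma;\bS+\eta_1)\geq m_1-B>0$, as in Step 3. By absolute continuity, $\Prob(\bT_a(-r\gamma)>0)>0$. Reflection and part (1) give $\Prob(\bT_a(r\gamma)<0)>0$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{sec:proof_conv}

Keep the notation $\bS$, $h$, $\mathcal{Y}$ of the preceding proof. Let $\widetilde{S}_n$ be the image of $S_n$ under $x\mapsto(np(x_0))^{1/d}(x-x_0)$. This map preserves the order, so the process in the theorem is $T(u;\widetilde{S}_n)$.

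By (C) and dominated convergence, on each bounded set the mean measure of the rescaled marked sample converges in total variation to that of the Poisson process. The Poisson approximation to the binomial law then gives $R_n\to\infty$ and couplings such that
\begin{align}\label{eq:couple}
\Prob\big(\widetilde{S}_n=\bS\text{ on }[-R_n\gamma,R_n\gamma]\big)\to1.
\end{align}
If $h(y)>0$, the point $y-h(y)\gamma/(2h(\gamma))$ lies in the rescaled $U_0$ for large $n$. So Theorem \ref{thm:pointwise} gives
\begin{align}\label{eq:tail_n}
\limsup_n\Prob\big(T(y;\widetilde{S}_n)\leq ch(y)^d\big)\leq Ce^{-ch(y)^d}.
\end{align}

Fix $u$ and $\epsilon>0$. Choose $K>0$ and $z\leq u$ such that, with probability at least $1-\epsilon$,
\begin{align*}
\bT_a(u)\leq K\qquad\text{and}\qquad\inf_wT(u;\bS|_{[z,w]})\geq\bT_a(u)-\epsilon.
\end{align*}
By (\ref{eq:tail_n}), choose $R$ such that $u\leq z+R\gamma$ and, for large $n$, we have $T(\cdot\,;\widetilde{S}_n)\geq K$ on $z+R\mathcal{Y}$ with probability at least $1-\epsilon$. Lemma \ref{lem:det}-(2), (\ref{eq:rim}) and (\ref{eq:couple}) now give
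\begin{align*}
\liminf_n\Prob\big(T(u;\widetilde{S}_n)\geq\bT_a(u)-\epsilon\big)\geq1-2\epsilon.
\end{align*}
Reflection gives the corresponding upper bound in terms of $T^+(u;\bS)$, which equals $\bT_a(u)$ by Theorem \ref{thm:minimax}. Thus $T(u;\widetilde{S}_n)-\bT_a(u)\to0$ in probability, for each $u$, under the coupling.

For the signs it suffices to show that
\begin{align}\label{eq:anti}
\lim_{\epsilon\downarrow0}\limsup_n\Prob\big(0<\abs{T(u;\widetilde{S}_n)}<\epsilon\big)=0.
\end{align}
This is trivial for integer scores, so let $\nu_\pm$ have no atoms. Suppose $0<T(u;\widetilde{S}_n)<\epsilon$. The smallest ERM is a union of cones with vertices at design points. Hence some rescaled design point $x_i\leq u$ satisfies $0<T(x_i;\widetilde{S}_n)<\epsilon$.

If $T(\cdot\,;\widetilde{S}_n)<0$ on $u-R\mathcal{Y}$, then the reflection of (\ref{eq:rim}) forces $x_i\in[u-R\gamma,u]$. By (\ref{eq:addone}), $T(x_i;\widetilde{S}_n)$ is the sum of $s_i$ and a function of $x_i$ and the other observations. Using (C) and the reflection of (\ref{eq:tail_n}), we get for large $R$
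\begin{align*}
\limsup_n\Prob\big(0<T(u;\widetilde{S}_n)<\epsilon\big)\leq Ce^{-cR^d}+CR^d\max_{\pm}\sup_t\nu_\pm((t,t+\epsilon)).
\end{align*}
Let $\epsilon\downarrow0$ and then $R\to\infty$. Negative values are handled by reflection, which proves (\ref{eq:anti}).

At distinct regular points the windows are eventually disjoint. The multinomial Poisson approximation gives (\ref{eq:couple}) simultaneously, with independent limits, and the rest of the argument is unchanged. \qed

\section{Proofs for Section \ref{sec:erm}}\label{sec:proof_erm}

\subsection{Proof of Theorem \ref{thm:dist}}\label{sec:proof_dist}

We have $\{\widehat{t}_n<t\}\subset\{T_n(x_0+t\theta)>0\}\subset\{\widehat{t}_n\leq t\}$. So (1) follows from the convergence of signs in Theorem \ref{thm:conv} and from (\ref{eq:HT}).

For (M) and (L) there is a linear map $A$ with
\begin{align*}
A\Gamma=\Gamma,\qquad\det A=1,\qquad\ip{a}{Au}=\varphi(a)\ip{a_*}{u}.
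\end{align*}
For (M) it is the diagonal matrix with entries $\varphi(a)/a_j$. For (L) it is a hyperbolic rotation preserving $x_d^2-\ell^2\lVert x'\rVert_2^2$. Hence the process $u\mapsto\bT_a(Au)$ has the law of $\bT$. Together with (\ref{eq:HT}) and Theorem \ref{thm:conv}, this gives (2).

In (3), the set is an interval because $T_n$ is non-decreasing. The coverage follows from (2), and the length bound from (\ref{eq:tail_n}) and its reflection. \qed

\subsection{Proof of Theorem \ref{thm:risk}}\label{sec:proof_risk}

The bounds on $\E\abs{\bH}$ follow from Theorem \ref{thm:minimax}-(2). Take $\gamma=a_*$. We first treat $U_0\setminus\Uh$, and may assume $U_0\neq\emptyset$.

The boundary of $U_0+\Gamma$ is a Lipschitz graph in the direction $\gamma$. Let $\Sigma'$ be its intersection with $\Omega$, so that $\Sigma'\cap(0,1)^d=\Sigma$. In both cases of the theorem, each point of $U_0$ is $y+t\gamma$ for a unique $y\in\Sigma'$ and $t\geq0$, and its depth is at least $ct^d$. By the area formula,
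\begin{align}\label{eq:area}
n^{1/d}P(U_0\setminus\Uh)=\int_{\Sigma'}\int_0^\infty J_n(y,r)\,\ip{a(y)}{\gamma}\dd r\dd\mathcal{H}^{d-1}(y),
\end{align}
where $J_n(y,r)\equiv p(x)\bm{1}\{x\in\Omega\setminus\Uh\}$ with $x=y+rn^{-1/d}\gamma$. Theorem \ref{thm:pointwise} gives $\E J_n(y,r)^2\leq Ce^{-cr^d}$.

Suppose $a=a(y)\in\partial\Gamma^*$. Choose $\gamma'\in\Gamma\setminus\{0\}$ with $\ip{a}{\gamma'}=0$. For fixed $r,K>0$ and large $n$, the point $z=x-n^{-1/d}(K\gamma'+r\gamma/2)$ lies in $U_0+\Gamma$. If $x\in\Omega$, then $[z,x]\subset\Omega$: this is automatic for (M), and for (L) it holds for large $n$ because almost every $y$ is interior. So
\begin{align*}
n\,b(x)\geq\abs{[0,K\gamma'+r\gamma/2]},
\end{align*}
and the right side tends to infinity with $K$. Hence $\E J_n(y,r)\to0$, in agreement with $\varphi(a)=0$. This covers almost all of $\Sigma'\setminus\Sigma$. Indeed, for (M) the normal there is almost everywhere a coordinate vector, and for (L) that set is null.

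At almost every other $y$, Theorem \ref{thm:conv} applies. By (\ref{eq:HT}) and Theorem \ref{thm:dist}-(2), for almost every $r$,
\begin{align*}
\E J_n(y,r)\to p(y)\,\Prob\big(\varphi(a)\bH>p(y)^{1/d}r\ip{a}{\gamma}\big).
\end{align*}
By dominated convergence, the mean of (\ref{eq:area}) tends to $\E\bH_+\int_\Sigma p^{1-1/d}\varphi(a)\dd\mathcal{H}^{d-1}$.

For almost all $(y,r)$ and $(y',r')$, the independence in Theorem \ref{thm:conv} shows that $\E J_n(y,r)J_n(y',r')$ tends to the product of the two limits. By the Cauchy--Schwarz inequality it is at most $Ce^{-c(r^d+r'^d)}$. So the variance of (\ref{eq:area}) tends to zero.

The same argument applies to $\Uh\setminus U_0$, with the boundary of $(\Omega\setminus U_0)-\Gamma$ and with $r<0$. It gives $\E(-\bH)_+$ in place of $\E\bH_+$. Adding the two limits completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:instance}}\label{sec:proof_instance}

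Here $\Gamma=[0,\infty)^d$ and order intervals are rectangles. The boundary of $U_0$ is null, so we work in $\inte U_0$, where $b$ is positive and non-decreasing. Put
\begin{align*}
G_t\equiv W(t)\cap\inte U_0,\qquad v(x)\equiv\abs{U_0\cap[0,x]}.
\end{align*}
The volume $v(x)$ can be much larger than $b(x)$, but the next lemma shows that this is not typical.

\begin{lemma}\label{lem:geom}
There is $C_0\geq1$, depending only on $d$, such that for all $t>0$ and $\lambda\geq1$,
\begin{align*}
\abs{G_{\lambda t}}\leq C_0\lambda^d\abs{G_t},\qquad\int_{G_t}\frac{v(x)}{b(x)}\dd x\leq C_0\abs{G_t}.
\end{align*}
\end{lemma}
\begin{proof}
Choose measurably a point $z(x)\leq x$ in the closure of $U_0$ with $\abs{[z(x),x]}=b(x)$, and let $\beta(x)=x-z(x)$. For $y\leq x$ in $\inte U_0$, superadditivity of the geometric mean gives
\begin{align}\label{eq:super}
b(x)\geq\prod_j\big(\beta_j(y)+x_j-y_j\big)\geq\big(b(y)^{1/d}+\abs{[y,x]}^{1/d}\big)^d.
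\end{align}
By the first inequality, $b(x)\leq\lambda b(y)$ forces $x-y\leq\lambda\beta(y)$. Hence
\begin{align}\label{eq:above}
\abs{\{x\geq y:b(x)\leq\lambda b(y)\}}\leq\lambda^db(y).
\end{align}

For $x\in G_{\lambda t}\setminus G_t$, put $\vartheta=(t/b(x))^{1/d}$ and $R_x=z(x)+[\vartheta\beta(x)/2,\vartheta\beta(x)]$. Then $\abs{R_x}=2^{-d}t$. Each $y\in R_x$ has $b(y)\geq2^{-d}t$, and $b(y)\leq t$ by (\ref{eq:super}). By (\ref{eq:above}), a given $y$ lies in $R_x$ for a set of $x$ of measure at most $(2^d\lambda)^dt$. Fubini's theorem gives the first claim.

For the second, the map $y'\mapsto y=(y'+x)/2$ sends $U_0\cap[0,x]$ into the set of $y\in U_0\cap[0,x]$ with $\abs{[y,x]}\leq b(y)$. It multiplies volumes by $2^{-d}$. If $x\in G_t$, then almost every such $y$ is in $G_t$. Now use Fubini's theorem, (\ref{eq:super}) and the substitution $u_j=(x_j-y_j)/\beta_j(y)$:
\begin{align*}
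\int_{G_t}\frac{v(x)}{b(x)}\dd x\leq2^d\abs{G_t}\int_{u\geq0,\ u_1\cdots u_d\leq1}\frac{\dd u}{\prod_j(1+u_j)}.
\end{align*}
The last integral is finite. Indeed, after substituting $u_j=e^{\zeta_j}$, the integrand is at most $e^{-\lVert\zeta\rVert_1/2}$ on $\{\sum_j\zeta_j\leq0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:instance}]
(1) By Lemma \ref{lem:geom} and reflection, $\abs{W(\lambda t)}\leq C_0\lambda^d\abs{W(t)}$. When the true set is $U_0$, Theorem \ref{thm:pointwise} therefore bounds the risk by
\begin{align*}
C\int_\Omega e^{-cn\,b(x)}\dd x\lesssim\sum_{k\geq0}e^{-c2^{k-1}}\abs{W(2^k/n)}\lesssim\abs{W(1/n)}.
\end{align*}
Now let $U\in\mathscr{N}_n(U_0)$, and let $x\in\inte U_0$ have $b(x)>2^d/n$. The midpoint of $z(x)$ and $x$ has depth greater than $1/n$, so it belongs to $U$. Hence $x\in U$, and its depth with respect to $U$ is at least $2^{-d}b(x)>1/n$. The same holds outside $U_0$. So the set $W(1/n)$ computed for $U$ has volume at most $\abs{W(2^d/n)}\lesssim\abs{W(1/n)}$. Applying the preceding display to $U$ proves (1).

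\smallskip
(2) Let $t=1/(4C_0Ln)$ and $G=G_t$. By reflection and Lemma \ref{lem:geom}, we may assume $\abs{G}\gtrsim\abs{W(1/n)}$. The set $G'\equiv\{y\in G:v(y)\leq2C_0b(y)\}$ has measure at least $\abs{G}/2$. For $x\in G$ put
\begin{align*}
I(x)\equiv\int_{y\in G',\,y\geq x}\frac{\dd y}{b(y)}.
\end{align*}
By Lemma \ref{lem:geom}, $\int_GI\leq C_0\abs{G}$.

Let $I_0(x)\leq I(x)$ be the part of this integral over those $y$ for which $x\in[y-\beta(y)/2,y]$. Then $\int_GI_0=2^{-d}\abs{G'}$. For such $y$ we have $b(x)\leq b(y)\leq2^db(x)$, so $I_0\leq2^{d^2}$ by (\ref{eq:above}). Thus $I_0\geq2^{-d-2}$ on a fixed fraction of $G$. By Markov's inequality for $I$, there is $c=c(d)>0$ with
\begin{align}\label{eq:good}
\abs{\{x\in G:c\leq I(x)\leq1/c\}}\geq c\abs{G}.
\end{align}

Let $\Xi$ be a Poisson process on $G'$ with intensity $\mathrm{d}y/b(y)$, and take as prior the random set
\begin{align*}
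U=U_0\setminus\bigcup_{y\in\Xi}[0,y].
\end{align*}
It always belongs to $\mathscr{N}_n(U_0)$. Fix $x$ in the set (\ref{eq:good}), and condition on the points of $\Xi$ that are not above $x$. With probability $e^{-I(x)}$ there is no point above $x$, and then $x\in U$. With probability $I(x)e^{-I(x)}$ there is exactly one such point $y$, and then $x\notin U$.

The two resulting sets differ on a set of $P$-measure at most $Lv(y)\leq1/(2n)$. So they produce the same data with probability at least $1/2$. Any estimator therefore misclassifies $x$ with probability at least $\frac12e^{-I(x)}(1\wedge I(x))\gtrsim1$. Integrating over (\ref{eq:good}) bounds the Bayes risk below by a multiple of $\abs{G}$.
\end{proof}

\appendix
\section{Two standard tools}

The first is Bernstein's inequality \cite[Lemma 2.2.11]{vdVW96}. The Poisson case follows from the same bound on the moment generating function.

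\begin{lemma}\label{lem:bernstein}
Let $(X_i,s_i)$ be an i.i.d. sample or an independently marked Poisson process, with $\E[e^{\abs{s_i}/L}|X_i]\leq2$. Let $\abs{g}\leq1$, and let $v$ be at least the expected number of $X_i$ in $\{g\neq0\}$. For $0<\eta\leq1$, each of $\sum_is_ig(X_i)$ and $\sum_i\abs{s_i}g(X_i)$ differs from its mean by more than $\eta v$ with probability at most $2e^{-c\eta^2v}$, where $c$ depends only on $L$.
\end{lemma}

The second is the multivariate Mecke formula \cite[Theorem 4.4]{LP18}.

\begin{lemma}\label{lem:mecke}
Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\pi$. For measurable $F\geq0$,
\begin{align*}
\E\sum_{\substack{\zeta_1,\ldots,\zeta_k\in\Pi\\ \text{distinct}}}F(\zeta_1,\ldots,\zeta_k;\Pi)=\int\E F\Big(\zeta_1,\ldots,\zeta_k;\Pi+\sum_{i=1}^k\delta_{\zeta_i}\Big)\dd\pi^k.
\end{align*}
In particular, let $\eta$ be a finite list of points independent of $\Pi$, whose law on lists of length $k$ is absolutely continuous with respect to $\pi^k$ for every $k$. Then the law of $\Pi+\eta$ is absolutely continuous with respect to that of $\Pi$.
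\end{lemma}

The last assertion follows by taking $F$ to be the indicator of a null event for $\Pi$.

\begin{thebibliography}{HWCS19}

\bibitem[AW90]{AW90}
M.~Aizenman and J.~Wehr, \emph{Rounding effects of quenched randomness on first-order phase transitions}, Comm. Math. Phys. \textbf{130} (1990), 489--528.

\bibitem[BL88]{BL88}
I.~B\'ar\'any and D.~G. Larman, \emph{Convex bodies, economic cap coverings, random polytopes}, Mathematika \textbf{35} (1988), 274--291.

\bibitem[BM93]{BM93}
L.~Birg\'e and P.~Massart, \emph{Rates of convergence for minimum contrast estimators}, Probab. Theory Related Fields \textbf{97} (1993), 113--150.

\bibitem[Bru18]{Bru18}
V.-E. Brunel, \emph{Methods for estimation of convex sets}, Statist. Sci. \textbf{33} (2018), 615--632.

\bibitem[BW01]{BW01}
M.~Banerjee and J.~A. Wellner, \emph{Likelihood ratio tests for monotone functions}, Ann. Statist. \textbf{29} (2001), 1699--1731.

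\bibitem[DEHP24]{DEHP24}
B.~Dembin, D.~Elboim, D.~Hadas, and R.~Peled, \emph{Minimal surfaces in random environment}, arXiv:2401.06768 (2024).

\bibitem[DHZ21]{DHZ21}
H.~Deng, Q.~Han, and C.-H. Zhang, \emph{Confidence intervals for multiple isotonic regression and other monotone models}, Ann. Statist. \textbf{49} (2021), 2021--2052.

\bibitem[Han21]{Han21}
Q.~Han, \emph{Set structured global empirical risk minimizers are rate optimal in general dimensions}, Ann. Statist. \textbf{49} (2021), 2642--2671; arXiv:1905.12823.

\bibitem[HWCS19]{HWCS19}
Q.~Han, T.~Wang, S.~Chatterjee, and R.~J. Samworth, \emph{Isotonic regression in general dimensions}, Ann. Statist. \textbf{47} (2019), 2440--2471.

\bibitem[HZ20]{HZ20}
Q.~Han and C.-H. Zhang, \emph{Limit distribution theory for block estimators in multiple isotonic regression}, Ann. Statist. \textbf{48} (2020), 3251--3282.

\bibitem[Imb85]{Imb85}
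J.~Z. Imbrie, \emph{The ground state of the three-dimensional random-field Ising model}, Comm. Math. Phys. \textbf{98} (1985), 145--176.

\bibitem[KDR19]{KDR19}
G.~Kur, Y.~Dagan, and A.~Rakhlin, \emph{Optimality of maximum likelihood for log-concave density estimation and bounded convex regression}, arXiv:1903.05315 (2019).

\bibitem[Kos08]{Kos08}
M.~R. Kosorok, \emph{Introduction to Empirical Processes and Semiparametric Inference}, Springer, New York, 2008.

\bibitem[KST95]{KST95}
A.~P. Korostel\"ev, L.~Simar, and A.~B. Tsybakov, \emph{Efficient estimation of monotone boundaries}, Ann. Statist. \textbf{23} (1995), 476--489.

\bibitem[KT93]{KT93}
A.~P. Korostel\"ev and A.~B. Tsybakov, \emph{Minimax Theory of Image Reconstruction}, Lecture Notes in Statistics, vol.~82, Springer, New York, 1993.

\bibitem[LP18]{LP18}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, Cambridge, 2018.

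\bibitem[MT95]{MT95}
E.~Mammen and A.~B. Tsybakov, \emph{Asymptotical minimax recovery of sets with smooth boundaries}, Ann. Statist. \textbf{23} (1995), 502--524.

\bibitem[MT99]{MT99}
E.~Mammen and A.~B. Tsybakov, \emph{Smooth discrimination analysis}, Ann. Statist. \textbf{27} (1999), 1808--1829.

\bibitem[Pic76]{Pic76}
J.-C. Picard, \emph{Maximal closure of a graph and applications to combinatorial problems}, Management Sci. \textbf{22} (1976), 1268--1272.

\bibitem[PSW00]{PSW00}
B.~U. Park, L.~Simar, and Ch. Weiner, \emph{The FDH estimator for productivity efficiency scores: asymptotic properties}, Econometric Theory \textbf{16} (2000), 855--877.

\bibitem[RWD88]{RWD88}
T.~Robertson, F.~T. Wright, and R.~L. Dykstra, \emph{Order Restricted Statistical Inference}, Wiley, Chichester, 1988.

\bibitem[Tho63]{Tho63}
A.~C. Thompson, \emph{On certain contraction mappings in a partially ordered vector space}, Proc. Amer. Math. Soc. \textbf{14} (1963), 438--443.

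\bibitem[vdVW96]{vdVW96}
A.~W. van~der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, New York, 1996.

\bibitem[Yuk15]{Yuk15}
J.~E. Yukich, \emph{Surface order scaling in stochastic geometry}, Ann. Appl. Probab. \textbf{25} (2015), 177--210.

\end{thebibliography}

\end{document}
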